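\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\textsc{Uniqueness of Minimum Pseudodistance and High Breakdown
Functionals for Skewed, Heavy Tailed Laws}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minimum pseudodistance estimators of location and scatter, S-estimators, the
minimum volume ellipsoid (MVE) and the minimum covariance determinant (MCD) all
optimize nonconvex criteria. We prove that their population versions are unique,
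with no spurious stationary points, for a nonparametric class of laws with
polynomial tails and no symmetry. The class consists of the densities $q$ on
$\R^d$ for which $q^{-1/(d+\nu)}$ is convex. Apart from ellipsoids on which $q$ is
constant, a tail index $\nu\ge2$ suffices for the MVE, $\nu\ge3$ for the MCD and
$\nu\ge5$ for the biweight, in every dimension. The result rests on a new
(B)-inequality for heavy tailed measures, derived from an inequality of Korn type.
For the normal model and symmetric data, Cauchy tails are allowed. Uniqueness fails
if $d+\nu$ is replaced by any exponent below $d$. Consistency of all solutions of
the sample equations follows.
\end{abstract}

\section{Introduction}

Broniatowski, Toma and Vajda (2012) proposed to estimate a parameter by minimizing
a pseudodistance $\mathfrak R_\alpha$ that requires no smoothing of the data; see
also Jones et al.\ (2001) and Fujisawa and Eguchi (2008). Robustness comes from
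redescending estimating equations, which may have several roots. Accordingly, their
limit theorem concerns a local optimum near the true parameter, under the model.
Away from the model it is not clear that there is a single quantity being
estimated, or that a computed root estimates it.

The same difficulty affects the high breakdown estimators of location and scatter
of Rousseeuw (1985) and Davies (1987). Their general asymptotic theory takes
uniqueness of the functional as a hypothesis (Lopuha\"a (1989), Cator and Lopuha\"a
(2012)). It was verified for unimodal elliptical laws by Davies (1987) and Butler
et al.\ (1993). Tatsuoka and Tyler (2000) treated S-functionals for wider classes of
symmetric laws, and showed that symmetry and unimodality are not enough.

In convex geometry, such uniqueness questions are tied to the (B)-inequality, as
Artstein-Avidan and Katzin (2018) observed. It states that
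$t\mapsto\int g(e^{-tA}x)q(x)\dd x$ is log-concave when $A$ is a symmetric matrix and
$q$ is even and log-concave. It was proved for Gaussian $g$ by Cordero-Erausquin et
al.\ (2004), and for a large class of rotation invariant $g$ by Cordero-Erausquin
and Rotem (2023). With a fixed centre, evenness cannot be dropped (Nayar and Tkocz
(2013)). Paouris and Pathak (2026) recently gave a nonsymmetric version for the
Gaussian measure of a convex body. In all these results the factor $q$ is
log-concave. Its tails then decay exponentially, whereas robust methods are meant
for data with heavy tails.

In the present paper we remove both symmetry and log-concavity. We only ask that
$q^{-1/(d+\nu)}$ be convex, which holds for Student, skew-$t$ and Pareto laws of
tail index $\nu$, and for their restrictions to convex sets. We prove that the
(B)-inequality holds after optimization over the centre as soon as
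\begin{equation}\label{cond}
\nu>p+\frac{1+\sqrt5}{2}.
\end{equation}
Here $p$ is the order of the kernel $g$: it equals $0$ for the MVE, $1$ for the MCD
and $3$ for the biweight. The condition does not involve the dimension. Uniqueness
of the functionals and consistency of all sample roots are consequences.

The proof starts with the $L^2$ method of the papers on the (B)-inequality, in the
form adapted to heavy tails by Nguyen (2014) and Kolesnikov and Milman (2017). We
also integrate Bochner's formula against a weight vanishing on the boundary, an
idea used by Xia and Xiong (2024) for the Steklov problem. Heavy tails create a
negative term, the squared divergence of a vector field, which a scalar Poincar\'e
inequality does not absorb. The main new step is Lemma \ref{korn}, which absorbs it.

We do not claim that (\ref{cond}) is optimal. Our results place the critical
exponent for uniqueness between $d$ and $d+p+1.62$. The Gaussian kernel has no
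finite order. For it we reach the exponent $d+1$, but only for centrally symmetric
laws.

The paper is organized as follows. Section 2 defines the functionals and the class
of laws. Section 3 proves the main theorem and derives its consequences for high
breakdown functionals and for samples. Section 4 treats the normal model. Section 5
gives examples and a counterexample.

\section{Minimum pseudodistance functionals in elliptical models}

Let $\theta=(m,\Sigma)$, with $m\in\R^d$ and $\Sigma$ positive definite. Put
$u_\theta(x)=(x-m)^t\Sigma^{-1}(x-m)$ and $E_\theta=\{u_\theta<1\}$. We write $B$ for
the open unit ball and $\|\cdot\|$ for the Euclidean norm of a matrix or tensor.
The pseudodistance of order $\alpha>0$ is
\[
\mathfrak R_\alpha(P_\theta,Q)=\frac1{1+\alpha}\ln\int p_\theta^\alpha\dd P_\theta
+\frac1{\alpha(1+\alpha)}\ln\int q^\alpha\dd Q-\frac1\alpha\ln\int p_\theta^\alpha\dd Q .
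\]
In the elliptical model $p_\theta\propto(\det\Sigma)^{-1/2}k(u_\theta)^{1/\alpha}$, it
equals a constant minus $J_\kappa(\theta)/\alpha$, where $\kappa=\alpha/(1+\alpha)$ and
\begin{equation}\label{crit}
J_\kappa(\theta)=\ln F(\theta)-\frac\kappa2\ln\det\Sigma,\qquad
F(\theta)=\int k(u_\theta)\dd Q .
\end{equation}

\begin{definition}
A kernel of order $p\in(0,\infty)$ is a nonincreasing function $k$ on $[0,\infty)$,
positive exactly on $[0,1)$, with $k(0)=1$ and $k^{1/p}$ concave on $[0,1)$. The
indicator of $[0,1)$ is also said to have order $0$.
\end{definition}

A kernel of order $p$ has every larger order. Since (\ref{cond}) is strict, we may
take $p>0$ in all proofs.

\begin{definition}
For $\nu>0$, $\mathcal C_\nu$ is the class of laws with a density
$q=\varphi^{-(d+\nu)}$, where $\varphi:\R^d\to(0,\infty]$ is convex.
\end{definition}

These are the absolutely continuous $(-1/\nu)$-concave laws of Borell (1975). The
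class grows as $\nu$ decreases, and it always contains the log-concave densities.
Throughout, we write
\[
g(x)=k(|x|^2),\qquad \beta=d+\nu,\qquad a=\nu-p,\qquad N=d+a=\beta-p .
\]

\begin{definition}
Let $0<\gamma<1$. A $\min\mathfrak R_\alpha$-functional is a maximizer of $J_\kappa$.
An S-functional minimizes $\det\Sigma$ subject to $F(\theta)\ge\gamma$. An MCD
functional consists of the mean and covariance of $\gamma^{-1}\chi Q$, where
$0\le\chi\le1$ minimizes the determinant of that covariance subject to
$\int\chi\dd Q=\gamma$.
\end{definition}

The S-functional with the indicator kernel is the MVE, and $k(s)=(1-s)_+^3$ gives
Tukey's biweight. A \emph{stationary point} of $J_\kappa$ is a point at which $F>0$
and $J_\kappa$ is differentiable with zero derivative. For Lipschitz $k$ and
$w=-2k'$, the stationarity equations are
\begin{equation}\label{est}
\int w(u_\theta)(x-m)\dd Q=0,\qquad
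\int w(u_\theta)(x-m)(x-m)^t\dd Q=\kappa F(\theta)\,\Sigma .
\end{equation}

We give the positive definite matrices the complete, congruence invariant
Riemannian metric whose geodesics are $t\mapsto\Sigma^{1/2}e^{2tA}\Sigma^{1/2}$, with
$A$ symmetric and speed $\|A\|$. The function $\ln\det\Sigma$ is affine along
geodesics. All our assumptions are affine invariant, so any given $\theta$ can be
moved to $(0,I)$.

\begin{lemma}\label{basic}
Let $Q\in\mathcal C_\nu$ and let $k$ have order $p\in(0,\nu)$.
\begin{enumerate}
\item[(a)] $q(x)\le C(1+|x|)^{-\beta}$. The function $F$ is continuous, and attains its
maximum when $\Sigma$ or $\det\Sigma$ is fixed. For $0<\kappa<1$ the upper level sets
of $J_\kappa$ are compact.
\item[(b)] $m\mapsto F(m,\Sigma)^{-1/a}$ is convex.
\item[(c)] Let $m_0,m_1$ maximize $F(\cdot,I)$, and put $m_t=(1-t)m_0+tm_1$ and
$f_t=g(\cdot-m_t)q$. There is $\xi\in\R^d$ with $f_t(x+t\xi)=f_0(x)$ a.e.\ for
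$t=1/2$ and $t=1$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) The sublevel sets of $\varphi$ are convex and have finite volume,
so $\varphi$ grows at least linearly. If $\varphi(x_j)\to0$, then
$\varphi(x)\le\varphi(x_j)+C|x-x_j|$ on cones of fixed size with apex $x_j$. This
contradicts integrability, as $\beta>d$. The bound on $q$ follows. Hence $F$ is
continuous, and the marginal densities of $Q$ on subspaces are uniformly bounded.
Let $r_i^2$ be the eigenvalues of $\Sigma$. Projection on the eigenvectors with $r_i<1$
gives $F\le C\prod_i\min(1,r_i)$, and so
\[
J_\kappa\le C'-\min(\kappa,1-\kappa)\sum_i|\ln r_i| .
\]
Also $F\to0$ as $|m|\to\infty$ with $\Sigma$ bounded. This proves (a).

(b) The map $(s,t)\mapsto s^{1+p/N}t^{-p/N}$ is convex, increasing in $s$ and
decreasing in $t$. Also $g^{1/p}$ is concave on $B$. Thus $(g(x-m)q(x))^{-1/N}$ is
convex in $(x,m)$. By the theorem of Borell (1975) and Brascamp and Lieb (1976),
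integration over $x\in\R^d$ preserves this property with $N$ replaced by $N-d=a$.

(c) By (b), the functions $f_0,f_{1/2},f_1$ have equal integrals. They give equality
in the Borell--Brascamp--Lieb inequality with exponent $-1/N>-1/d$. With equal
integrals, equality holds only for translates of the stated form (Dubuc (1977); see
also Balogh and Krist\'aly (2018)).\eop

\section{Skewed laws with heavy tails}

\subsection{Integral inequalities on the ball}

Call $(k,q)$ \emph{regular} if $k|_{[0,1)}$ extends to a positive $C^\infty$ function
on $[0,1]$, and $\varphi$ is finite and $C^\infty$ with positive definite Hessian. We
assume this throughout the subsection. The normalizations of $k$ and $q$ play no
role here. Functions and vector fields are smooth on $\overline B$, and
$(DZ)_{ij}=\partial_jZ_i$.

Let $\E$ denote expectation under the probability $\dd\mu=gq\dd x/F(0,I)$ on $B$. Put
$V=-\ln q$, $W=-\ln g$, $K(s)=\frac12\int_s^1k$, and
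\[
\omega=-\frac{2k'}{k}(|x|^2),\qquad \eta=\frac Kk(|x|^2),\qquad
\dv_qZ=\dv Z-\nabla V\cdot Z .
\]
Then $\nabla W=\omega x$. Concavity of $k^{1/p}$ gives
$k(s+t)\le k(s)\bigl(1+tk'(s)/(pk(s))\bigr)_+^p$, and integration over $t$ yields the
first relation below. The other two follow by differentiation:
\begin{equation}\label{curv}
\eta\omega\le\frac p{p+1},\qquad
D^2W\ge\omega I+\frac{\omega^2xx^t}p,\qquad
D^2V=\beta\frac{D^2\varphi}{\varphi}-\frac{\nabla V\nabla V^t}{\beta}.
\end{equation}

Let $\sigma=\omega\mu+\sigma_0$, where $\sigma_0$ has density $gq/F(0,I)$ with respect
to surface measure on $\partial B$. We have $\nabla(\eta g)=-gx$, and $\eta=0$ on
$\partial B$. Integration by parts therefore gives
\begin{equation}\label{ibp}
\E\dv_qZ=\int x\cdot Z\dd\sigma,\qquad \E[\eta\dv_qZ]=\E[x\cdot Z].
\end{equation}
We also use Bochner's pointwise identity, valid for any smooth $V$,
\begin{equation}\label{boch}
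\dv_q\bigl((DZ)Z-Z\dv_qZ\bigr)=\tr\bigl((DZ)^2\bigr)+D^2V(Z,Z)-(\dv_qZ)^2,
\end{equation}
and the Cauchy--Schwarz inequality in the form
\begin{equation}\label{cs}
(s+t)^2/\beta\le s^2/N+t^2/p .
\end{equation}

Say that a field $Z$ \emph{represents} a function $h$ if
$\E[Z\cdot\nabla\zeta]=\int\zeta h\dd\sigma$ for all smooth $\zeta$. Equivalently,
\begin{equation}\label{rep}
\dv_qZ=\omega(x\cdot Z-h)\ \text{ in }B,\qquad x\cdot Z=h\ \text{ on }\partial B .
\end{equation}

\begin{lemma}\label{field}
If $\nu\ge p$ and $Z$ represents $h$, then
\[
\int h^2\dd\sigma-\E|Z|^2\ \ge\ \E\,\eta\Bigl[\tr\bigl((DZ)^2\bigr)-\frac{(\dv Z)^2}N\Bigr].
\]
\end{lemma}

\textit{Proof.} Put $f=x\cdot Z$, so that $x\cdot(DZ)Z=Z\cdot\nabla f-|Z|^2$. Multiply
(\ref{boch}) by $\eta$ and use (\ref{ibp}) and (\ref{rep}):
\begin{align*}
\E\,\eta\bigl[\tr((DZ)^2)+D^2V(Z,Z)-\omega^2(f-h)^2\bigr]
&=\E\bigl[Z\cdot\nabla f-|Z|^2-f\dv_qZ\bigr]\\
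&=\int(2fh-f^2)\dd\sigma-\E|Z|^2\\
&=\int h^2\dd\sigma-\E|Z|^2-\E\,\omega(f-h)^2 .
\end{align*}
By (\ref{curv}), $\omega(1-\eta\omega)\ge\eta\omega^2/p$. Therefore
\[
\int h^2\dd\sigma-\E|Z|^2\ge
\E\,\eta\Bigl[\tr((DZ)^2)-\frac{(\nabla V\cdot Z)^2}\beta+\frac{(\dv_qZ)^2}p\Bigr].
\]
Apply (\ref{cs}) to $\nabla V\cdot Z=\dv Z-\dv_qZ$.\eop

The first inequality of the next lemma was proved by Cordero-Erausquin and Rotem
(2023) for even log-concave $q$ and odd $h$, with more general radial weights. They
asked whether oddness could be relaxed.

\begin{lemma}\label{poinc}
If $\nu\ge p$, then $\inf_c\int(h-c)^2\dd\sigma\le\E|\nabla h|^2$ for all $h$. If
$\nu\ge p+1$, then also
\begin{equation}\label{p2}
\Var_\mu h\le\E\,\eta|\nabla h|^2 .
\end{equation}
\end{lemma}

\textit{Proof.} We may assume $\int h\dd\sigma=0$. The Neumann problem (\ref{rep}) then
has a smooth gradient solution $Z$. Since $DZ$ is symmetric and $N\ge d$, Lemma
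\ref{field} gives $\E|Z|^2\le\int h^2\dd\sigma=\E[Z\cdot\nabla h]$. The first claim
follows from the Cauchy--Schwarz inequality.

Next, $KK''/K'^2=\eta\omega\le p/(p+1)$, so $K^{1/(p+1)}$ is concave. After rescaling,
apply the first claim on the ball $rB$, $r<1$, with $K$ in place of $k$. This replaces
$\mu$ by $\eta\mu$ and $\omega$ by $1/\eta$. Dropping the boundary term, we get
$\inf_c\int_{rB}(h-c)^2\dd\mu\le\E\,\eta|\nabla h|^2$. Let $r\uparrow1$.\eop

Put $M=\int xx^t\dd\sigma$. The following inequality is the key step.

\begin{lemma}\label{korn}
Assume (\ref{cond}) and $\int x\dd\sigma=0$. There is $\varepsilon>0$, depending only
on $d$ and $a$, such that for every symmetric matrix $A$ and every vector field $X$,
\begin{align*}
\mathcal E(X)&:=\E\Bigl[\|DX\|^2-\frac{(\dv X-\tr(AM))^2}N\Bigr]
-2\int Ax\cdot X\dd\sigma+\tr(A^2M)\\
&\ge\varepsilon\tr\bigl(A^2(M-M^2)\bigr)\ \ge\ 0 .
\end{align*}
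\end{lemma}

\textit{Proof.} The quadratic part of $\mathcal E$ is at least $(1-d/N)\E\|DX\|^2$, and
$\mathcal E$ is unchanged when a constant is added to $X$. Hence $\mathcal E$ has a
minimizer $X$ in $H^1(B;\R^d)$. It solves the Neumann problem for a coercive system
with smooth coefficients and data, so it is smooth on $\overline B$ (McLean (2000),
Chapter 4). It suffices to treat this $X$. Put
\[
y=\frac{\dv X-\tr(AM)}N,\qquad T=DX-yI .
\]
The Euler--Lagrange equation says that the $i$th row $T_i$ of $T$ represents $(Ax)_i$.
Testing with linear functions gives $\E T=AM$. Since $\tr T=\tr(AM)+ay$, we get
$\E y=0$. Testing with the components of $X$ gives
\[
\int Ax\cdot X\dd\sigma=\E\langle T,T+yI\rangle=\E\|T\|^2+a\E y^2 .
\]
Expanding $DX=T+yI$ shows that $\E[\|DX\|^2-Ny^2]$ has the same value. Thus
\begin{equation}\label{val}
\mathcal E(X)=\tr(A^2M)-\E\|T\|^2-a\E y^2 .
\end{equation}

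Let $z=\nabla y$ and $\lambda_i=(\dv T_i)/N$. Because $N=d+a$,
\[
\tr\bigl((DT_i)^2\bigr)-\frac{(\dv T_i)^2}N=\tr\bigl((DT_i-\lambda_iI)^2\bigr)+a\lambda_i^2 .
\]
Define a tensor $R$ by
\begin{equation}\label{R}
\partial_lT_{ij}=R_{ijl}+\lambda_i\delta_{jl}+\delta_{il}z_j .
\end{equation}
Since $\partial_lT_{ij}=\partial_j\partial_lX_i-\delta_{ij}z_l$, the tensor $R$ is
symmetric in $j,l$. Since $\nabla\tr T=az$, we have $\sum_iR_{iil}=(a-1)z_l-\lambda_l$.
Therefore
\begin{align*}
\sum_i\tr\bigl((DT_i-\lambda_iI)^2\bigr)
&=\sum_{i,j,l}(R_{ijl}+\delta_{il}z_j)(R_{ijl}+\delta_{ij}z_l)\\
&=\|R\|^2+2z\cdot\bigl((a-1)z-\lambda\bigr)+|z|^2 .
\end{align*}
Sum Lemma \ref{field} over the rows of $T$, and bound $\E y^2$ by (\ref{p2}). Then
(\ref{val}) gives
\[
\mathcal E(X)\ge\E\,\eta\Bigl[\|R\|^2+(a-1)|z|^2-2z\cdot\lambda+a|\lambda|^2\Bigr].
\]
The bracket is a positive definite form in $(R,z,\lambda)$ when $a(a-1)>1$, which is
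condition (\ref{cond}). By (\ref{R}), it is then at least $c\|DT\|^2$ for some
$c=c(d,a)>0$. Applying (\ref{p2}) to each entry of $T$, we obtain
$\mathcal E(X)\ge c\,\E\|T-AM\|^2$.

Finally, (\ref{val}) can be rewritten as
\[
\tr\bigl(A^2(M-M^2)\bigr)=\mathcal E(X)+\E\|T-AM\|^2+\frac1a\E\bigl(\tr(T-AM)\bigr)^2 .
\]
The right side is nonnegative and at most $\bigl(1+(1+d/a)/c\bigr)\mathcal E(X)$.\eop

\subsection{Concavity and uniqueness}

For symmetric $A$ and $b\in\R^d$, put $v=Ax+b$. In the regular case we can
differentiate
\begin{equation}\label{curve}
F(tb,e^{2tA})=e^{t\tr A}\int_Bg(x)\,q(e^{tA}x+tb)\dd x
\end{equation}
under the integral. By (\ref{ibp}), the derivative of its logarithm at $t=0$ is
\begin{equation}\label{grad}
\E\dv_qv=\tr(AM)+b\cdot\int x\dd\sigma .
\end{equation}
The second derivative is $-H(A,b)$, where
\[
H(A,b)=\E\bigl[D^2V(v,v)+\nabla V\cdot A^2x\bigr]-\Var_\mu(\nabla V\cdot v).
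\]

\begin{lemma}\label{hess}
Let $(k,q)$ be regular, assume (\ref{cond}), and suppose $\nabla_mF(0,I)=0$. Then
\[
H(A,b)\ge\varepsilon\tr\bigl(A^2(M-M^2)\bigr)\ge0,\qquad
H(0,b)\ge\omega(0)\,|(I-M)b|^2,
\]
and $H(0,b)>0$ for $b\ne0$.
\end{lemma}

\textit{Proof.} By (\ref{grad}), $\int x\dd\sigma=0$ and $f:=\dv_qv-\tr(AM)$ has mean
zero. Let $Y$ be the gradient field solving the Neumann problem
\[
\dv_qY-\omega x\cdot Y=f\ \text{ in }B,\qquad x\cdot Y=0\ \text{ on }\partial B .
\]
Integration by parts gives
\[
\Var_\mu(\nabla V\cdot v)=\E f^2=-\E[Y\cdot\nabla f]
=\E\bigl[D^2V(v,Y)+\nabla V\cdot AY\bigr].
\]
Now integrate (\ref{boch}) with $V+W$ in place of $V$. On $\partial B$ we have
$x\cdot(DY)Y=-|Y|^2$, so
\[
\E f^2=\E\bigl[\|DY\|^2+D^2(V+W)(Y,Y)\bigr]+\int|Y|^2\dd\sigma_0 .
\]
Write the variance as twice the first expression minus the second. With $X=v-Y$,
\[
H(A,b)=\E\bigl[D^2V(X,X)+D^2W(Y,Y)+\|DY\|^2+\nabla V\cdot A(Ax-2Y)\bigr]
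+\int|Y|^2\dd\sigma_0 .
\]
By (\ref{ibp}) and $\int x\dd\sigma=0$,
\[
\E\bigl[\|DY\|^2+\nabla V\cdot A(Ax-2Y)\bigr]
=\E\|DX\|^2-2\int Ax\cdot X\dd\sigma+\tr(A^2M).
\]
The equation for $Y$ reads $\nabla V\cdot X=(\dv X-\tr(AM))+\omega x\cdot Y$. Hence
(\ref{curv}) and (\ref{cs}) yield
\begin{equation}\label{low}
H(A,b)\ge\mathcal E(X)+\beta\,\E\frac{D^2\varphi(X,X)}\varphi+\int|Y|^2\dd\sigma .
\end{equation}
Lemma \ref{korn} gives the first claim.

If $A=0$, then $\E Y=-\E[xf]=(I-M)b$ by (\ref{ibp}). Also $\omega\ge\omega(0)$, as $k$ is
log-concave. This gives the second claim. If $H(0,b)=0$, then (\ref{low}) forces $X=0$
on $\overline B$ and $Y=0$ on $\partial B$, so $b=X+Y=0$.\eop

We now drop regularity. Let $\Phi(\Sigma)=\max_mF(m,\Sigma)$.

\begin{theorem}\label{main}
Let $k$ have order $p$ and let $Q\in\mathcal C_\nu$ with $\nu>p+(1+\sqrt5)/2$.
\begin{enumerate}
\item[(a)] $\ln\Phi$ is concave along every geodesic.
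\item[(b)] For every real $\kappa$, each stationary point of $J_\kappa$ is a global
maximizer.
\item[(c)] For $0<\kappa<1$, $J_\kappa$ has exactly one maximizer. Thus the
$\min\mathfrak R_\alpha$-functional is unique for every $\alpha>0$.
\end{enumerate}
\end{theorem}

\textit{Proof.} (a) In the regular case, Lemmas \ref{basic}(b) and \ref{hess} show that
$F(\cdot,\Sigma)$ has a single critical point $m(\Sigma)$, which is a nondegenerate
maximum. It is smooth in $\Sigma$ by the implicit function theorem. Move
$(m(\Sigma),\Sigma)$ to $(0,I)$, and let $b$ be the derivative of $m(e^{2tA})$ at $t=0$.
Since $\nabla_mF(0,I)=0$, we have at $t=0$
\begin{equation}\label{ric}
\frac{\mathrm d}{\mathrm dt}\ln\Phi(e^{2tA})=\tr(AM),\quad
\frac{\mathrm d^2}{\mathrm dt^2}\ln\Phi(e^{2tA})=-H(A,b)
\le-\varepsilon\tr\bigl(A^2(M-M^2)\bigr).
\end{equation}
This proves (a) for regular pairs.

In general, approximate $k^{1/p}$ uniformly on $[0,1)$ by its Bernstein polynomials
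plus $1/j$. These are positive, concave and nonincreasing. Approximate $\varphi$ by
taking its infimal convolution with $j|\cdot|$, mollifying at scale $j^{-2}$, and adding
$|x|^2/j$. The resulting functions converge to $\varphi$ a.e.\ and are bounded below by
a fixed $c(1+|x|)$. We obtain regular pairs $(k_j,q_j)$ with the same $p$ and $\nu$, and
$q_j\to q$ in $L^1$. Hence $F_j\to F$ and $\Phi_j\to\Phi$ uniformly, and (a) follows.

(b) Put $L(\Sigma)=\ln\Phi(\Sigma)-\frac\kappa2\ln\det\Sigma$. If $(m,\Sigma)$ is
stationary, then $F(m,\Sigma)=\Phi(\Sigma)$ by Lemma \ref{basic}(b). Along a geodesic
$\Sigma_t$ through $\Sigma$ we have $L(\Sigma_t)\ge J_\kappa(m,\Sigma_t)=L(\Sigma)+o(t)$,
for both signs of $t$. A concave function with this property is maximal at $t=0$.

(c) \emph{Uniqueness of the scatter.} Put $\tau=\kappa(1-\kappa)$ and
$c=\varepsilon\tau/2$. Consider the function $L_j$ of a regular pair. By (\ref{ric}), its
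gradient is $M-\kappa I$. Wherever $\|\nabla L_j\|\le\tau/2$ we have
$M-M^2\ge(\tau/2)I$, so the Hessian of $L_j$ is at most $-c$ times the metric.

Start the gradient ascent flow at such a point $\Sigma'$. By concavity the norm of the
gradient does not increase, so the Hessian bound holds at all times. The norm
therefore decays at least like $e^{-ct}$. The flow converges to a critical point
$\Sigma_j$, and
\begin{equation}\label{eb}
\dist(\Sigma',\Sigma_j)\le\|\nabla L_j(\Sigma')\|/c .
\end{equation}
This critical point is nondegenerate, so by concavity it is the only one. The
constant $c$ does not depend on $j$.

Now let $\Sigma_*$ be any maximizer of $L$. Let $\Sigma_j'$ maximize
$L_j-\dist(\cdot,\Sigma_*)^2$ on the closed unit ball around $\Sigma_*$. Since
$L_j\to L$ uniformly on that ball, $\Sigma_j'\to\Sigma_*$. Consequently
$\|\nabla L_j(\Sigma_j')\|=2\dist(\Sigma_j',\Sigma_*)\to0$, and (\ref{eb}) gives
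$\Sigma_j\to\Sigma_*$. The sequence $\Sigma_j$ does not depend on $\Sigma_*$, so
$\Sigma_*$ is unique. We move it to $I$.

\emph{Uniqueness of the location.} The maximizers of $F(\cdot,I)$ form a convex set.
Suppose $m_0\ne m_1$ are two of them, and put $b=m_1-m_0$. Let $\Omega$ be the interior
of $\{q>0\}$, and $S_t=\Omega\cap(B+m_t)$. Lemma \ref{basic}(c) gives $S_t=S_0+t\xi$ for
$t=1/2$ and $t=1$.

Suppose first that $\Omega\subset B+m_0$. Then $\Omega+\xi\subset\Omega$, so $\xi=0$ and
$g(x-m_0)=g(x-m_{1/2})=g(x-m_1)$ on $\Omega$. Now $|\cdot|^2$ is strictly convex, and $k$
is strictly decreasing where $0<k<1$. Hence the common value is $1$. Thus $\Omega$ lies
in two distinct translates of the ball $\{g=1\}$, and so in a smaller ball centred at
$m_{1/2}$. We can then shrink $\Sigma$ while keeping $F=1$. This contradicts
optimality, as $\kappa>0$.

Hence there is a point $x\in\Omega$ on the sphere $\partial B+m_0$. It lies in
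$\partial S_0$, and $x+\xi\in\overline\Omega$. So $x+\xi/2$ belongs to
$\Omega\cap\partial S_{1/2}$, and therefore to $\partial B+m_{1/2}$. Translation preserves
outer normals, which gives $x+\xi/2-m_{1/2}=x-m_0$. Thus $\xi=b$, and $q(\cdot+b)=q$
a.e.\ on $B+m_0$.

The same argument applies to any two points of the segment $[m_0,m_1]$. It follows
that $\partial_bq=0$, in the sense of distributions, on the convex open set
$\bigcup_{0<t<1}(B+m_t)$. Stretch $B+m_{1/2}$ in the direction $b$ by a factor $r>1$
close to $1$. Both $F$ and $(\det\Sigma)^{1/2}$ are multiplied by $r$, so $J_\kappa$
increases by $(1-\kappa)\ln r$. This contradiction completes the proof.\eop

\subsection{High breakdown functionals}

Let $\gamma_0(k)$ be the supremum of $F(\theta)$ over those $\theta$ for which
$q=\sup q$ a.e.\ on $E_\theta$. It is zero if there are none, that is, if $q$ has no flat
top. For $\gamma<\gamma_0(k)$ an optimal ellipsoid can slide inside the flat top, so the
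S-functional is not unique.

\begin{theorem}\label{hb}
Let $Q\in\mathcal C_\nu$.
\begin{enumerate}
\item[(a)] Assume (\ref{cond}) and $\gamma_0(k)<\gamma<1$. The S-functional is unique, and
it is the $\min\mathfrak R_\alpha$-functional for some $\alpha>0$. No other point with
$F=\gamma$ is stationary for any $J_\kappa$.
\item[(b)] Assume $\nu>(3+\sqrt5)/2$ and $\gamma_0(1_{[0,1)})<\gamma<1$. There is exactly
one ellipsoid $E_\theta$ of mass $\gamma$ such that $Q(\cdot\mid E_\theta)$ has mean $m$
and covariance proportional to $\Sigma$. In particular, the MCD functional is unique.
\end{enumerate}
\end{theorem}

\textit{Proof.} (a) Let
\begin{equation}\label{ell}
\ell(s)=\max\{\ln F(\theta):\tfrac12\ln\det\Sigma=s\}.
\end{equation}
By Theorem \ref{main}(a), $\ell$ is concave. It is nonpositive and tends to $0$ at
$+\infty$, so it is strictly increasing where negative. Put $c_0=\ln(\sup q\int g)$. Then
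$\ell(s)\le s+c_0$, with equality only if the optimal ellipsoid lies in the flat top.
Since $q$ is continuous inside its support, $\ell(s)-s\to c_0$ as $s\to-\infty$.

Let $\ell(s_\gamma)=\ln\gamma$. The S-functionals are the maximizers in (\ref{ell}) at
$s_\gamma$. As $\gamma>\gamma_0(k)$, we have $\ell(s_\gamma)<s_\gamma+c_0$. The two limits of
$\ell$ then force every supergradient $\kappa$ at $s_\gamma$ into $(0,1)$. Every
S-functional maximizes this $J_\kappa$, so Theorem \ref{main}(c) applies. By Theorem
\ref{main}(b), a stationary point maximizes $F$ for its own determinant. If $F=\gamma$
there, it is the S-functional.

(b) An MCD functional exists and comes from such an ellipsoid (Cator and Lopuha\"a
(2012), Theorems 3.1 and 3.2). Let $\theta_0,\theta_1$ define two such ellipsoids. Take
$k(s)=(1-s)_+$, of order $1$. Each $\theta_i$ solves (\ref{est}) for some $\kappa$, so it
maximizes $F$ for its own determinant. Write $\Sigma_i=\lambda_i\Gamma_i$ with
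$\det\Gamma_i=1$, and put
\[
h_i(\lambda)=\lambda F(m_i,\lambda\Gamma_i)=\int(\lambda-u_{(m_i,\Gamma_i)})_+\dd Q .
\]
The derivative $h_i'(\lambda)=Q(u_{(m_i,\Gamma_i)}<\lambda)$ equals $\gamma$ at $\lambda_i$.
It is strictly increasing while it lies in $(0,1)$. If $\lambda_0\ne\lambda_1$, then
\[
h_1(\lambda_1)\ge h_0(\lambda_1)>h_0(\lambda_0)+\gamma(\lambda_1-\lambda_0).
\]
Adding the same inequality with the indices exchanged gives a contradiction. Hence
$\theta_0$ and $\theta_1$ are S-functionals for $k$ at one level. Their ellipsoids have
mass $\gamma$, so they do not lie in the flat top. That level therefore exceeds
$\gamma_0(k)$, and (a) gives $\theta_0=\theta_1$.\eop

\subsection{Limit properties}

Let $Q_n$ be the empirical measure of an i.i.d.\ sample from $Q$, and
$F_n=\int k(u_\theta)\dd Q_n$. We consider three kinds of sample solutions.
\begin{itemize}
\item An \emph{$\mathfrak R_\alpha$-root} solves (\ref{est}) for $Q_n$, with
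$\kappa=\alpha/(1+\alpha)$, and has $F_n\ge\gamma$. Here $\gamma>0$ is any fixed number
below the value of $F$ at the population functional. This bound excludes fits to a
handful of observations.
\item An \emph{S-root} solves (\ref{est}) for $Q_n$, with some $\kappa$, and has
$F_n=\gamma$.
\item An \emph{MCD fixed point} is a subset of $\lceil\gamma n\rceil$ observations which
are the closest ones to its own mean, in the metric of its own covariance. The
concentration steps of Rousseeuw and Van Driessen (1999) stop at such a subset from
every start.
\end{itemize}

\begin{theorem}\label{limit}
\begin{enumerate}
\item[(a)] Assume the hypotheses of Theorem \ref{main}, with $k\in C^2[0,\infty)$ and
$k'(0)<0$. Almost surely, for all large $n$, there is exactly one
$\mathfrak R_\alpha$-root. If $\gamma_0(k)<\gamma<1$, the same holds for S-roots. In both
cases the root is strongly consistent for the corresponding functional, and is
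asymptotically normal at rate $\sqrt n$.
\item[(b)] Under the hypotheses of Theorem \ref{hb}(b), almost surely the means and
covariances of all MCD fixed points converge, uniformly, to the MCD functional.
\end{enumerate}
\end{theorem}

\textit{Proof.} In (a) we have $p>1$, because $k(s)\ge(1-s)_+^p$ and $k'(1)=0$. Thus
$\nu>2$ in all cases, and $Q$ has finite second moments. For a fixed point, let
$E_\theta$ be the ellipsoid that separates the subset from the other observations.

For each kind of solution, $m$ is a weighted sample mean and $\Sigma$ is a multiple of
the weighted covariance. The weights are bounded. Their average is bounded below,
in (a) because $w\ge-2k'(0)k$. By the law of large numbers, the weighted means and
covariances are eventually bounded. The smallest eigenvalues are bounded below,
because thin slabs have uniformly small $Q_n$-mass. The multiple is bounded below
because small ellipsoids have small mass. It is bounded above by (\ref{est}) for
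$\mathfrak R_\alpha$-roots, and because $\gamma<1$ in the other two cases. So, almost
surely, all solutions eventually lie in a fixed compact set.

By the uniform law of large numbers, every limit point solves the population
equations. Theorems \ref{main} and \ref{hb} identify it as the functional $\theta_*$.
This proves (b), and consistency in (a).

In (a), $\theta_*$ maximizes some $J_\kappa$ with $0<\kappa<1$. We claim that the Hessian
there is negative definite. In the approximation used for Theorem \ref{main}, choose
$q_j$ first and then $k_j$ sufficiently close to $k$. Then $F_j\to F$ in $C^2$ on compact
sets. Indeed, we differentiate $k$ when replacing $q$ by $q_j$, and differentiate $q_j$,
as in (\ref{curve}), when replacing $k$ by $k_j$. The maximizers for $(k_j,q_j)$ tend to
$\theta_*$ and have $M=\kappa I$. With $\theta_*=(0,I)$, Lemma \ref{hess} gives in the limit
\[
H(A,b)\ge\varepsilon\kappa(1-\kappa)\|A\|^2,\qquad H(0,b)\ge2|k'(0)|(1-\kappa)^2|b|^2,
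\]
where $-H$ is the Hessian of $J_\kappa$. This proves the claim.

The population equations therefore have a nonsingular Jacobian at $\theta_*$. For
S-roots the unknowns are $(\theta,\kappa)$, and the Jacobian is the negative definite
Hessian bordered by two nonzero multiples of the gradient of $\ln\det\Sigma$. The
sample equations converge locally in $C^1$. By the inverse function theorem, they
eventually have exactly one zero in a fixed neighbourhood, and by consistency there
are no other roots. The estimating functions are bounded near $\theta_*$, so a Taylor
expansion and the central limit theorem give asymptotic normality.\eop

\section{The normal model}

In the normal model, after rescaling $\Sigma$, the criterion is (\ref{crit}) with
$k(s)=e^{-s/2}$. For symmetric laws, a different argument reaches Cauchy tails. It
uses the Gaussian (B)-inequality in functional form: if $f$ is even and log-concave
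and $C$ is a symmetric matrix, then
\begin{equation}\label{B}
t\mapsto\int e^{-|e^{-tC}z|^2/2}f(z)\dd z\quad\text{is log-concave.}
\end{equation}
See Cordero-Erausquin et al.\ (2004), and formula (4) of Cordero-Erausquin and Rotem
(2023).

\begin{theorem}\label{gauss}
Let $k(s)=e^{-s/2}$ and let $Q\in\mathcal C_\nu$ be centrally symmetric, with $\nu\ge1$.
Then $\ln\Phi$ is concave along geodesics. For every $\alpha>0$, $J_\kappa$ has exactly one
stationary point, which is its maximizer.
\end{theorem}

\textit{Proof.} Take $\varphi$ even. The function $F(\cdot,\Sigma)$ is a mixture of Gaussian
convolutions of indicators of bounded symmetric convex sets. On a line through the
origin, each convolution is even, log-concave and analytic, and tends to zero. Its
derivative is therefore negative on the positive half-line. So $m=0$ is the maximizer
and the only critical point of $F(\cdot,\Sigma)$.

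Fix a symmetric matrix $A$. For $t,r\in\R$ and $s>0$, put
\[
G(t,r,s)=\ln\int\exp\Bigl(-\tfrac12|e^{-tA-rI}z|^2-s\varphi(z/s)\Bigr)\dd z .
\]
We claim that $G$ is concave. The function $s\varphi(z/s)$ is convex in $(z,s)$, so $G$ is
concave in $s$ by Pr\'ekopa's theorem on marginals. Let $S\subset(0,\infty)$ be a compact
interval and $\lambda\in\R$. By the same theorem,
\[(z_1,\dots,z_j)\mapsto\int_S\exp\Bigl(j\lambda s-\sum_{i\le j}s\varphi(z_i/s)\Bigr)\dd s
\]
is even and log-concave on $\R^{dj}$. The matrices $tA+rI$ commute, so (\ref{B}), with
block diagonal $C$, shows that $\int_Se^{j(G+\lambda s)}\dd s$ is log-concave in $(t,r)$.
Taking $j$th roots and letting $j\to\infty$, we see that
$G^*_\lambda(t,r)=\max_{s\in S}(G+\lambda s)$ is concave. By concavity in $s$,
$G(t,r,s)=\inf_\lambda\{G_\lambda^*(t,r)-\lambda s\}$ for $s\in S$. This proves the claim.

Use $\varphi^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty s^{\beta-1}e^{-s\varphi}\dd s$ and
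substitute $z=sx$:
\[
F(0,e^{2tA})=\frac1{\Gamma(\beta)}\int_0^\infty s^{\nu-1}e^{G(t,\ln s,s)}\dd s .
\]
Since $G$ is nondecreasing in $r$ and $\nu\ge1$, the integrand is log-concave in $(t,s)$.
Pr\'ekopa's theorem now shows that $\ln\Phi$ is concave along geodesics.

As in Theorem \ref{main}(b), stationary points are maximizers. The proof of Lemma
\ref{basic}(a) applies to the Gaussian kernel, so $J_\kappa$ has compact upper level sets.
Two maximizers would make $J_\kappa$ constant on a geodesic segment. By analyticity it
would be constant on the whole geodesic, which is impossible.\eop

\section{Examples and a counterexample}

The class $\mathcal C_\nu$ is stable under conditioning on convex sets and, by Borell
(1975), under surjective affine maps.

\medskip
\textit{(a) Skew-$t$ laws.} The Student law with $\nu$ degrees of freedom belongs to
$\mathcal C_\nu$, with $\varphi\propto(1+|x|^2/\nu)^{1/2}$. The skew-$t$ law of Azzalini and
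Capitanio (2003) is a marginal of a Student law conditioned on a half-space, so it
belongs to $\mathcal C_\nu$ too. It has no flat top. For every dimension, skewness and
level $\gamma$, its MVE is unique if $\nu\ge2$, its MCD if $\nu\ge3$, and its biweight
S-functional if $\nu\ge5$.

\medskip
\textit{(b) Pareto laws.} The same conclusions hold for the density proportional to
$(1+x_1+\dots+x_d)^{-(d+\nu)}$ on the positive orthant, and for its restriction to any
convex set of positive mass.

\medskip
\textit{(c) Cauchy tails.} Theorem \ref{gauss} applies to
$q\propto(1+\|x\|_*)^{-(d+1)}$ for an arbitrary norm $\|\cdot\|_*$. These laws have no mean
and in general are not elliptical.

\medskip
The last result shows that the exponents in Theorems \ref{main} and \ref{gauss} are
optimal up to additive constants that do not depend on $d$.

\begin{theorem}\label{counter}
Let $k$ be a kernel of finite order or the Gaussian kernel, and let $0<\beta<d$. There
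are a spherically symmetric density $q$ with $q^{-1/\beta}$ convex, and
$\kappa\in(0,1)$, such that $J_\kappa$ has more than one maximizer.
\end{theorem}

\textit{Proof.} Normalization is irrelevant. For small $\delta>0$, let
\[
q_\delta(x)=\bigl(\delta^{d/\beta}+(|x|-\delta)_+\bigr)^{-\beta}1_B(x).
\]
The ball $\delta B$ has mass $|B|$, the volume of $B$. The shell $\delta<|x|<2\delta$ has
mass at most $C\int_0^1(1+u\delta^{1-d/\beta})^{-\beta}\dd u$, which tends to $0$ with
$\delta$. Outside $2\delta B$, $q_\delta$ is dominated by the integrable function
$(|x|/2)^{-\beta}1_B$.

By the Hardy--Littlewood rearrangement inequality, the maximum in (\ref{ell}) is
attained at $(0,e^{2s/d}I)$. Hence, as $\delta\to0$,
\[
\ell(s)\to\ln\Bigl(|B|+\int_Bk(e^{-2s/d}|x|^2)\,|x|^{-\beta}\dd x\Bigr).
\]
On $(-\infty,0)$ the limit is strictly increasing and bounded below, so it is not
concave. For small $\delta$ there is therefore a point $s_0\in(d\ln\delta,0)$ at which
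$\ell$ has no supporting line from above.

Suppose that $\ell(s)-\kappa s$ has a unique maximizer $s(\kappa)$ for every
$\kappa\in(0,1)$. Then $s(\kappa)$ is continuous and nonincreasing. A finite limit as
$\kappa\downarrow0$ maximizes $\ell$. The kernel then equals $1$ on the support of
$q_\delta$, so this limit is at least $0$. A finite limit as $\kappa\uparrow1$ maximizes
$\ell(s)-s$. The kernel is then supported in the flat top, so this limit is at most
$d\ln\delta$. Thus $s(\kappa)=s_0$ for some $\kappa$, which gives a supporting line at
$s_0$. This is a contradiction.\eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Artstein-Avidan, S. and Katzin, D. (2018). Isotropic measures and maximizing
ellipsoids: between John and Loewner. \emph{Proc. Amer. Math. Soc.} 146.
arXiv:1612.01128.

Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of
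symmetry with emphasis on a multivariate skew $t$-distribution. \emph{J. R. Stat. Soc.
B} 65, 367--389.

Balogh, Z. and Krist\'aly, A. (2018). Equality in Borell--Brascamp--Lieb inequalities on
curved spaces. \emph{Adv. Math.} 339, 453--494.

Borell, C. (1975). Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6,
111--136.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.

Broniatowski, M., Toma, A. and Vajda, I. (2012). Decomposable pseudodistances and
applications in statistical estimation. \emph{J. Statist. Plann. Inference} 142.
arXiv:1104.1541.

Butler, R. W., Davies, P. L. and Jhun, M. (1993). Asymptotics for the minimum covariance
determinant estimator. \emph{Ann. Statist.} 21, 1385--1400.

Cator, E. A. and Lopuha\"a, H. P. (2012). Central limit theorem and influence function
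for the MCD estimators at general multivariate distributions. \emph{Bernoulli} 18,
520--551.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the
Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J.
Funct. Anal.} 214, 410--427.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally
invariant measures of symmetric convex sets. \emph{Ann. Probab.} 51. arXiv:2111.05110.

Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location
parameters and dispersion matrices. \emph{Ann. Statist.} 15, 1269--1292.

Dubuc, S. (1977). Crit\`eres de convexit\'e et in\'egalit\'es int\'egrales. \emph{Ann. Inst.
Fourier} 27, 135--165.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias
against heavy contamination. \emph{J. Multivariate Anal.} 99, 2053--2081.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related
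density-based minimum divergence estimators. \emph{Biometrika} 88, 865--873.

Kolesnikov, A. V. and Milman, E. (2017). Brascamp--Lieb-type inequalities on weighted
Riemannian manifolds with boundary. \emph{J. Geom. Anal.} 27, 1680--1702.

Lopuha\"a, H. P. (1989). On the relation between S-estimators and M-estimators of
multivariate location and covariance. \emph{Ann. Statist.} 17, 1662--1683.

McLean, W. (2000). \emph{Strongly Elliptic Systems and Boundary Integral Equations.}
Cambridge University Press.

Nayar, P. and Tkocz, T. (2013). A note on a Brunn--Minkowski inequality for the Gaussian
measure. \emph{Proc. Amer. Math. Soc.} 141, 4027--4030.

Nguyen, V. H. (2014). Dimensional variance inequalities of Brascamp--Lieb type and a
local approach to dimensional Pr\'ekopa's theorem. \emph{J. Funct. Anal.} 266, 931--955.

Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for
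convex bodies. arXiv:2607.29522.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In
\emph{Mathematical Statistics and Applications}, Vol. B, Reidel, 283--297.

Rousseeuw, P. J. and Van Driessen, K. (1999). A fast algorithm for the minimum
covariance determinant estimator. \emph{Technometrics} 41, 212--223.

Tatsuoka, K. S. and Tyler, D. E. (2000). On the uniqueness of S-functionals and
M-functionals under nonelliptical distributions. \emph{Ann. Statist.} 28, 1219--1243.

Xia, C. and Xiong, C. (2024). Escobar's conjecture on a sharp lower bound for the first
nonzero Steklov eigenvalue. \emph{Peking Math. J.} 7.
\par}

\end{document}
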